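# On the error of a truncated orthogonal Tucker decomposition: a proof by linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vannieuwenhoven, Vandebril and Meerbergen expressed the squared Frobenius error of projecting a real tensor orthogonally in each mode as a sum with one term per mode. They bounded it by the sum of the squared single-mode errors. We prove both statements, for arbitrary factor matrices with orthonormal columns and every ordering of the modes, in two displayed lines. The squared norm of an orthogonal projection of a fixed tensor is a linear function of the projector. No cross terms arise, so the orthogonality argument at the center of the usual proof can be omitted. The error bounds for the truncated and sequentially truncated multilinear singular value decompositions, and the exact error of the latter, are then derived in full.

**Key words.** tensor, Tucker decomposition, multilinear orthogonal projection, sequentially truncated multilinear singular value decomposition

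**AMS subject classifications.** 15A18, 15A69, 65F99

## 1. Introduction

Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, and let the factor matrices $U_k\in\mathbb R^{n_k\times r_k}$, $1\le k\le d$, have orthonormal columns. The subject of this paper is the approximation error

$$
\|\mathcal A-(U_1U_1^T,\ldots,U_dU_d^T)\cdot\mathcal A\|_F^2. \tag{1.1}
$$

Vannieuwenhoven, Vandebril and Meerbergen [12, Theorem 4.1], [13, Theorem 5.1] showed that (1.1) is the sum of the losses incurred by projecting the modes one after another. Minimizing these losses in turn produces their sequentially truncated multilinear singular value decomposition (ST-MLSVD). Their theorem also recovers the error bound of De Lathauwer, De Moor and Vandewalle [2] for the classical truncation (T-MLSVD), and it underlies error control in Tucker compression software [1, Section 3].

The proof in [12] writes the residual as a telescoping sum and shows that its terms are pairwise orthogonal. This route remains in use; see [9, Appendix C.1] and [11, Lemma 2.2]. The shortest alternative known to us removes one projector at a time with the Pythagorean theorem, in the manner of Grasedyck [6] and Hackbusch [7].

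We take the inner product of the telescoping sum *with $\mathcal A$*, instead of with itself. The result is already the desired error expression. The ingredients are classical. The identity $\|P\mathbf x\|^2=\langle\mathbf x,P\mathbf x\rangle$ for an orthogonal projector $P$ is basic to the theory of spectral measures [8]. In quantum information theory, the upper bound is known as the union bound for commuting projectors; see [5]. The closest precedent for our computation is due to Khabbazi Oskouei, Mancini and Wilde [10], who telescope such quadratic forms in proving a noncommutative union bound. Our contribution is the observation that this device alone proves the whole Tucker error theorem.

Sections 2 and 3 collect the preliminaries and recall the T-MLSVD. The main theorem is proved in Section 4, using Section 2 only. Section 5 treats the ST-MLSVD. The argument is compared with earlier ones in Section 6, and Section 7 concludes.

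As for notation, calligraphic letters denote tensors and bold letters denote vectors. We write $I$ for an identity matrix, $1$ for the identity map on a tensor space, and $T^*$ for the adjoint of a linear map $T$. Following [12], bars refer to the T-MLSVD and hats to the ST-MLSVD. Throughout, $1\le r_k\le n_k$.

## 2. Preliminaries

### 2.1. Tensor algebra

The Frobenius inner product $\langle\mathcal A,\mathcal B\rangle_F$ is the sum of the products of corresponding entries, and $\|\cdot\|_F$ is its norm. For matrices $M_k$ with $n_k$ columns, *multilinear multiplication* is the linear map determined by

$$
(M_1,\ldots,M_d)\cdot(\mathbf v_1\otimes\cdots\otimes\mathbf v_d)=M_1\mathbf v_1\otimes\cdots\otimes M_d\mathbf v_d .
$$

Products and adjoints of these maps are formed mode by mode:

$$
\begin{aligned}
(L_1,\ldots,L_d)(M_1,\ldots,M_d)&=(L_1M_1,\ldots,L_dM_d),\\
(M_1,\ldots,M_d)^*&=(M_1^T,\ldots,M_d^T).
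\end{aligned}\tag{2.1}
$$

Both rules are immediate on elementary tensors, which span the space and satisfy $\langle\bigotimes_k\mathbf u_k,\bigotimes_k\mathbf v_k\rangle_F=\prod_k\mathbf u_k^T\mathbf v_k$.

### 2.2. Orthogonal projectors

A linear map $P$ is an *orthogonal projector* if $P^*=P=P^2$. In that case,

$$
\|P\mathcal A\|_F^2=\langle\mathcal A,P^*P\mathcal A\rangle_F=\langle\mathcal A,P\mathcal A\rangle_F. \tag{2.2}
$$

To a factor matrix $U_k$ with orthonormal columns we associate the map

$$
\pi_k:=(I,\ldots,I,U_kU_k^T,I,\ldots,I),
$$

with $U_kU_k^T$ in position $k$. The *complement* of $P$ is $P^\perp:=1-P$.

**Property 2.1** (Products and complements). *All maps obtained from $\pi_1,\ldots,\pi_d$ by taking products and complements are orthogonal projectors, and they commute.*

*Proof.* By (2.1) and $U_k^TU_k=I$, the $\pi_k$ are commuting orthogonal projectors. Polynomials in them are therefore self-adjoint and commute. Idempotence is preserved, because $(1-P)^2=1-P$ and $(PQ)^2=P^2Q^2=PQ$ for commuting idempotents $P$ and $Q$. ∎

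## 3. Truncated multilinear singular value decomposition

This section is needed only for the applications of the main theorem.

The *mode-$k$ unfolding* $\mathcal A_{(k)}$ is the matrix whose columns are obtained by varying the $k$th index of $\mathcal A$ with the others fixed. It has the same Frobenius norm as $\mathcal A$. Multiplying $\mathcal A$ by $M$ in mode $k$ replaces $\mathcal A_{(k)}$ by $M\mathcal A_{(k)}$.

For a matrix $B$ with $n$ rows, write $BB^T=\sum_{i=1}^n\sigma_i(B)^2\mathbf u_i\mathbf u_i^T$, with orthonormal $\mathbf u_i$ and $\sigma_1(B)\ge\cdots\ge\sigma_n(B)\ge0$. Thus the singular values are padded with zeros if necessary. We call $\mathbf u_1,\ldots,\mathbf u_r$ the *$r$ leading left singular vectors*. If they are not unique, any choice is allowed.

We need the following form of the Eckart–Young theorem [3]. For completeness, we include the standard argument, which goes back to Fan [4].

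**Property 3.1** (Best projection of a matrix). *If $U\in\mathbb R^{n\times r}$ has orthonormal columns, $1\le r\le n$, then*

$$
\|(I-UU^T)B\|_F^2\ge\sum_{i>r}\sigma_i(B)^2,
$$

*with equality for $U=[\mathbf u_1\ \cdots\ \mathbf u_r]$.*

*Proof.* Put $\sigma_i=\sigma_i(B)$ and $w_i=\mathbf u_i^T(I-UU^T)\mathbf u_i$. The left side equals $\sum_i\sigma_i^2w_i$. Since $0\le w_i\le1$ and $\sum_iw_i=n-r$, it exceeds the right side by

$$
\sum_{i\le r}(\sigma_i^2-\sigma_r^2)w_i+\sum_{i>r}(\sigma_r^2-\sigma_i^2)(1-w_i)\ge0 .
$$

For the stated $U$, every term vanishes. ∎

The rank-$(r_1,\ldots,r_d)$ *T-MLSVD* [2] is $\bar{\mathcal A}:=\bar\pi_1\cdots\bar\pi_d\mathcal A$, where $\bar U_k$ consists of the $r_k$ leading left singular vectors of $\mathcal A_{(k)}$. Set

$$
\bar\epsilon_k^2:=\sum_{i>r_k}\sigma_i(\mathcal A_{(k)})^2 .
$$

For every $U_k\in\mathbb R^{n_k\times r_k}$ with orthonormal columns, Property 3.1 gives

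$$
\|\pi_k^\perp\mathcal A\|_F^2\ \ge\ \bar\epsilon_k^2=\|\bar\pi_k^\perp\mathcal A\|_F^2. \tag{3.1}
$$

## 4. The error expression

We now prove the main theorem of [12].

**Theorem 4.1** (Error expression and bound [12, Theorem 4.1]). *Let $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$, let each $U_k\in\mathbb R^{n_k\times r_k}$ have orthonormal columns, and put $\breve{\mathcal A}:=\pi_1\cdots\pi_d\mathcal A$. For every permutation $\mathbf p$ of $\{1,\ldots,d\}$,*

$$
\|\mathcal A-\breve{\mathcal A}\|_F^2
=\sum_{k=1}^d\|\pi_{p_k}^\perp\pi_{p_1}\cdots\pi_{p_{k-1}}\mathcal A\|_F^2
\le\sum_{k=1}^d\|\pi_{p_k}^\perp\mathcal A\|_F^2. \tag{4.1}
$$

*Proof.* Let $P_0:=1$ and $P_k:=\pi_{p_1}\cdots\pi_{p_k}$, so that $P_d\mathcal A=\breve{\mathcal A}$ and $P_{k-1}-P_k=\pi_{p_k}^\perp P_{k-1}$. By Property 2.1, formula (2.2) applies to every map below. Hence

$$
\|\mathcal A-\breve{\mathcal A}\|_F^2
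=\langle\mathcal A,(1-P_d)\mathcal A\rangle_F
=\sum_{k=1}^d\langle\mathcal A,(P_{k-1}-P_k)\mathcal A\rangle_F
=\sum_{k=1}^d\|\pi_{p_k}^\perp P_{k-1}\mathcal A\|_F^2, \tag{4.2}
$$

and, for each $k$,

$$
\|\pi_{p_k}^\perp\mathcal A\|_F^2-\|\pi_{p_k}^\perp P_{k-1}\mathcal A\|_F^2
=\langle\mathcal A,\pi_{p_k}^\perp P_{k-1}^\perp\mathcal A\rangle_F
=\|\pi_{p_k}^\perp P_{k-1}^\perp\mathcal A\|_F^2\ge0. \tag{4.3}
$$

These are the two assertions. ∎

Summing (4.3) over $k$ gives the exact excess of the bound over the error. This also settles when the bound is attained.

**Corollary 4.2** (Case of equality). *The inequality in (4.1) is an equality if and only if $\pi_j^\perp\pi_k^\perp\mathcal A=0$ for all $j\ne k$.*

*Proof.* Neither the error nor the bound depends on $\mathbf p$, so take $p_k=k$. By (4.3), equality holds exactly when $P_{k-1}$ fixes $\pi_k^\perp\mathcal A$ for every $k$. Since $\pi_jP_{k-1}=P_{k-1}$ for $j<k$, a tensor is fixed by $P_{k-1}$ if and only if it is fixed by each of $\pi_1,\ldots,\pi_{k-1}$. ∎

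*Example.* Let $\mathcal A\in\mathbb R^{2\times2\times2}$ have all entries equal to one, and let $U_k=[1\ \ 0]^T$ in every mode. The error expression reads $7=4+2+1$. The bound is $4+4+4$, and the differences in (4.3) are $0$, $2$ and $3$. ♦

Next, we recover [12, Theorem 4.2].

**Theorem 4.3** (Bounds for the T-MLSVD). *The rank-$(r_1,\ldots,r_d)$ T-MLSVD of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ satisfies*

$$
\max_k\bar\epsilon_k^2\le\|\mathcal A-\bar{\mathcal A}\|_F^2\le\sum_{k=1}^d\bar\epsilon_k^2 .
$$

*The lower bound holds for every $\breve{\mathcal A}$ as in Theorem 4.1 with the same $r_1,\ldots,r_d$.*

*Proof.* The upper bound follows from (4.1) and the equality in (3.1). For the lower bound, choose $\mathbf p$ with $p_1=k$ and keep only the first term of the error expression. By (3.1), $\|\mathcal A-\breve{\mathcal A}\|_F^2\ge\|\pi_k^\perp\mathcal A\|_F^2\ge\bar\epsilon_k^2$. ∎

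## 5. Sequential truncation

### 5.1. Definition

We process the modes in the order $1,\ldots,d$. Any other order reduces to this one by renumbering the modes.

**Definition 5.1** (ST-MLSVD [12]). *Set $\hat{\mathcal S}^0:=\mathcal A$. For $k=1,\ldots,d$, let $\hat U_k$ consist of the $r_k$ leading left singular vectors of $\hat{\mathcal S}^{k-1}_{(k)}$, and set*

$$
\hat{\mathcal S}^k:=(\hat U_1^T,\ldots,\hat U_k^T,I,\ldots,I)\cdot\mathcal A,
\qquad
\hat\epsilon_k^2:=\sum_{i>r_k}\sigma_i\big(\hat{\mathcal S}^{k-1}_{(k)}\big)^2 .
$$

*The rank-$(r_1,\ldots,r_d)$ ST-MLSVD is $\hat{\mathcal A}:=(\hat U_1,\ldots,\hat U_d)\cdot\hat{\mathcal S}^d=\hat\pi_1\cdots\hat\pi_d\mathcal A$.*

### 5.2. Exact error and bounds

The next statement contains Theorems 5.4 and 5.5 of [12].

**Theorem 5.2** (Error of sequential truncation). *The rank-$(r_1,\ldots,r_d)$ ST-MLSVD of $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ satisfies*

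$$
\max_k\bar\epsilon_k^2\ \le\ \|\mathcal A-\hat{\mathcal A}\|_F^2=\sum_{k=1}^d\hat\epsilon_k^2\ \le\ \sum_{k=1}^d\bar\epsilon_k^2 .
$$

*Proof.* Write $\hat P_{k-1}:=\hat\pi_1\cdots\hat\pi_{k-1}$. Let $U_k\in\mathbb R^{n_k\times r_k}$ be any matrix with orthonormal columns, with associated projector $\pi_k$. By (2.1), the map

$$
T:=(\hat U_1^T,\ldots,\hat U_{k-1}^T,\,I-U_kU_k^T,\,I,\ldots,I)
$$

satisfies $T^*T=\pi_k^\perp\hat P_{k-1}$. Therefore, by (2.2),

$$
\|\pi_k^\perp\hat P_{k-1}\mathcal A\|_F^2
=\langle\mathcal A,T^*T\mathcal A\rangle_F
=\|T\mathcal A\|_F^2
=\|(I-U_kU_k^T)\hat{\mathcal S}^{k-1}_{(k)}\|_F^2. \tag{5.1}
$$

For $U_k=\hat U_k$, this equals $\hat\epsilon_k^2$ by Property 3.1, so (4.2) gives the exact error. For the upper bound we compare with $U_k=\bar U_k$, as in [12]. Property 3.1 and (5.1) give the first inequality in

$$
\hat\epsilon_k^2\le\|\bar\pi_k^\perp\hat P_{k-1}\mathcal A\|_F^2\le\|\bar\pi_k^\perp\mathcal A\|_F^2=\bar\epsilon_k^2 .
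$$

The second is (4.3) for the factor matrices $\hat U_1,\ldots,\hat U_{k-1},\bar U_k$. The lower bound was proved in Theorem 4.3. ∎

Theorem 5.5 of [12] has $\min_k\bar\epsilon_k^2$ as its lower bound. The stronger form with the maximum is a known consequence of the Eckart–Young theorem. It yields the familiar conclusion that both truncations come within a factor $d$ of the minimum of (1.1); see [7].

## 6. Relation to earlier proofs

We know of three other routes to Theorem 4.1. Like ours, they start from elementary rules such as (2.1).

*Pairwise orthogonality.* The proof in [12] takes the squared norm of $\sum_k(P_{k-1}-P_k)\mathcal A$. This creates $\binom d2$ cross terms, which are shown to vanish by means of unfoldings, Kronecker products and a trace formula. Operator notation shortens that verification, but it remains a step of the proof. In (4.2) the sum occupies only one argument of the inner product, so two different summands never meet.

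*Recursion.* The estimates in [6, 7] rest on the orthogonal splitting

$$
\|\mathcal A-\pi_1\mathcal B\|_F^2=\|\pi_1^\perp\mathcal A\|_F^2+\|\pi_1(\mathcal A-\mathcal B)\|_F^2 .
$$

To obtain (4.1), one justifies this splitting, takes $\mathcal B=\pi_2\cdots\pi_d\mathcal A$, and recognizes the last term as the error of a new problem for $\pi_1\mathcal A$. Induction then gives the identity, and the contractivity of projectors gives the bound. Our proof keeps $\mathcal A$ fixed and uses the single formula (2.2) in place of the splitting, the reduction to a new problem and the contraction estimate. The recursive proof is itself short, so the saving here is smaller. Its upper bound also extends to noncommuting projectors, which do not occur in Theorem 4.1 and which our argument does not cover.

*Counting entries.* The T-MLSVD bound in [2, Property 10] is obtained by summing the squares of discarded core entries. This extends to (4.1): complete every $U_k$ to an orthogonal matrix, transform the tensor and the projectors to the new basis, invoke orthogonal invariance, and sort the discarded entries by their first index out of range. Formula (4.2) does the same accounting without constructing a basis or a partition.

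## 7. Conclusions

For factor matrices with orthonormal columns, the Tucker error expression and its bound follow by applying the linear functional $T\mapsto\langle\mathcal A,T\mathcal A\rangle_F$ to the two identities

$$
1-P_d=\sum_{k=1}^d\pi_{p_k}^\perp P_{k-1},
\qquad
\pi_{p_k}^\perp-\pi_{p_k}^\perp P_{k-1}=\pi_{p_k}^\perp P_{k-1}^\perp .
$$

Every term is an orthogonal projector, and so becomes a squared norm. The same computation gives the exact excess of the bound and its case of equality. Singular values enter only when the factor matrices are specialized to those of the T-MLSVD or the ST-MLSVD.
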